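\documentclass[10pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\bbf}{\mathfrak f}
\newcommand{\bbg}{\mathfrak g}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}
\newcommand{\sN}{\mathsf N}
\newcommand{\sX}{\mathsf X}
\newcommand{\tE}{\tilde E}
\newcommand{\tD}{\tilde\Delta}
\newcommand{\op}{\mathrm{op}}
\newcommand\scpr[2]{\langle #1,#2\rangle}
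\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}

\title[HMC at non-resonant times]{HMC at every non-resonant integration time:\\ a dimension-free spectral gap without self-adjointness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A theorem of Ghosh, Lu and Nowicki gives geometric $L^2$ convergence of Hamiltonian Monte Carlo when the target and auxiliary densities are uniformly strongly log-concave, the operator is self-adjoint and the integration time $t$ is small. We find all times at which the conclusion holds. If $\omega_-\le\omega_+$ are the extreme frequencies allowed by the Hessian bounds, these are exactly the $t$ for which $[t\omega_-,t\omega_+]$ contains no multiple of $\pi$. At each such time the rate is independent of the dimension, and neither self-adjointness nor bounds on third derivatives are needed. We also find the optimal rate in two cases, and construct a single target that has no spectral gap at any time inside any resonant band.
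\end{abstract}
\maketitle

\section{Introduction}
\subsection*{How long may a trajectory be?}
Hamiltonian Monte Carlo (HMC)~\cite{DKPR} is attractive because one step can carry a sample a long way. Long steps have a well-known danger: after half a period, the position of a harmonic oscillator does not depend on its initial momentum, and the algorithm stops mixing. Quantitative theory usually avoids this by keeping the trajectories short or by making their duration random. We keep the duration fixed and ask which durations are safe.

\subsection*{The algorithm as an operator}
Let $\bbf=e^{-\cU}$ be the target density on $\Real^d$, not necessarily normalized, and let $\bbg=e^{-\cV}$ be the auxiliary probability density. Write $H_s(q,p)=(Q_s,P_s)$ for the motion
\[
\dot Q=\nabla\cV(P),\qquad \dot P=-\nabla\cU(Q)
\]
with energy $\cH=\cU+\cV$. A step of HMC draws $p$ from $\bbg$, follows the motion for a time $t$ and forgets the momentum. We use the framework of Ghosh, Lu and Nowicki~\cite{GLN}, who study the operator
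\[
\cT_th(q)=\int (h\cdot\bbg)\circ H_t(q,p)\,dp
\quad\text{on}\quad L^2=\Big\{h:\|h\|_2^2=\int h^2/\bbf<\infty\Big\}.
\]
It fixes $\bbf$ and preserves the orthogonal complement $\cN=\{h:\int h=0\}$. We write $\|\cT_t\|_\cN$ for its norm on $\cN$. The adjoint is $\cT_{-t}$, so a bound on this norm covers both directions of the motion. An even $\bbg$ makes $\cT_t$ self-adjoint.

\subsection*{Earlier work}
Theorem~2.3 of~\cite{GLN} states that $\|\cT_t\|_\cN<1$ if the Hessians of $\cU$ and $\cV$ lie between positive constants, $\cT_t$ is self-adjoint and $t$ is small. The argument is by compactness and gives no uniformity in the densities or in $d$. In~\cite{GLN2} the same authors treat an asymmetric $\bbg$ by alternating $\cT_t$ with its adjoint, and obtain Wasserstein contraction when $\sup\|\partial Q/\partial q\|_\op<1$. General kinetic energies for the discretized algorithm are studied in~\cite{LFR}.

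Dimension-free rates are known for Gaussian momentum and short times. For $k_-I\le\cU''\le k_+I$, Chen and Vempala~\cite{CV}, improving on~\cite{MS}, obtain a gap $k_-t^2/8$ when $t\sqrt{k_+}\le1/2$. See~\cite{BEZ,Mon} for non-convex targets, and~\cite{WW} for Gaussian targets, where the motion is explicit. Random durations remove the resonances~\cite{Mac,BSS} and improve the dependence on the condition number~\cite{LW,MSWW,BR}, but they define a different operator. We know of no earlier result that gives a gap on the whole strongly log-concave class at a fixed time beyond the first resonance.

\begin{rem}\
\begin{enumerate}
\item Throughout, the motion is exact. Numerical integrators are not considered.
\item Euclidean contraction of trajectories can fail for a general $\bbg$, even at short times. For smooth energies $\partial Q/\partial q=I-\frac{t^2}{2}\cV''\cU''+o(t^2)$, and a product of two positive matrices may have an indefinite symmetric part.
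\item In~\cite{GLN,GLN2} the derivative of the motion is written as the exponential of the time integral of its coefficient matrix. This is not valid in general when the coefficients at different times do not commute, and we do not use it.
\end{enumerate}
\end{rem}

\section{Results}
\subsection*{Exponential convergence at all non-resonant times}
Fix $0<k_-\le k_+$ and $0<g_-\le g_+$. The pair $(\bbf,\bbg)$ is \emph{admissible} if $\cU$ and $\cV$ have Lipschitz gradients and, almost everywhere,
\begin{equation}\label{eq:adm}
k_-I\le\cU''\le k_+I,\qquad g_-I\le\cV''\le g_+I .
\end{equation}
No symmetry of $\bbg$ is assumed. Put $\omega_\pm=\sqrt{k_\pm g_\pm}$. A time $t>0$ is \emph{non-resonant} if
\begin{equation}\label{eq:nonres}
j\pi<t\omega_-\le t\omega_+<(j+1)\pi\qquad\text{for some integer }j\ge0,
\end{equation}
and \emph{resonant} otherwise.

\begin{thm}\label{thm:main}
For every non-resonant $t$ there is $\rho<1$, depending only on $t,k_\pm,g_\pm$, such that in every dimension $d$ and for every admissible pair
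\[
\Big\|\cT_t^nh-\bbf\,\frac{\int h}{\int\bbf}\Big\|_2\le\rho^n\|h\|_2
\qquad\text{for all }h\in L^2,\ n\ge0 .
\]
For every resonant $t$ and every $d$ there are an admissible pair and $h\in L^2$ for which the left side does not tend to $0$.
\end{thm}

\begin{rem}\label{rem:gauss}\
\begin{enumerate}
\item The second assertion is the classical resonance. Take Gaussians with $\cU''=kI$ and $\cV''=gI$, centered at $0$. Then $q_1\bbf\in\cN$ is an eigenvector with eigenvalue $\cos(t\sqrt{kg})$, and $\sqrt{kg}$ can be any number in $[\omega_-,\omega_+]$.
\item The window $j=0$ is $0<t<\pi/\omega_+$. The window $j\ge1$ is non-empty exactly when $\omega_+/\omega_-<1+1/j$.
\item Conditions of the type~\eqref{eq:nonres} are classical for boundary value problems~\cite{Dolph} and for the stability of Hill's equation~\cite{YS}.
\end{enumerate}
\end{rem}

\subsection*{Optimal rates}
By Remark~\ref{rem:gauss}(1), no rate valid for all admissible pairs can be smaller than
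\[
\rho_*(t)=\max\{|\cos\omega t|:\ \omega_-\le\omega\le\omega_+\}.
\]
In two cases we show that the Gaussians are exactly the worst pairs.

\begin{thm}\label{thm:exact}
An admissible pair satisfies $\|\cT_t\|_\cN\le\rho_*(t)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $t>0$ is arbitrary, and $\cU$ and $\cV$ are sums of functions of one coordinate (in particular if $d=1$);
\item[(b)] $g_-=g_+$ and $t\omega_+\le\pi/2$. Here $\rho_*(t)=\cos\omega_-t$.
\end{enumerate}
\end{thm}

Case (b) enlarges the time range of~\cite{CV} by a factor $\pi$ and gives the best constant. The number $\rho$ produced by the proof of Theorem~\ref{thm:main} is effective but not sharp. We do not know whether one can always take $\rho=\rho_*(t)$.

\subsection*{Inside the resonant bands}
A Gaussian target resonates only at a discrete set of times. One might therefore expect that the bands excluded by~\eqref{eq:nonres} appear only because all admissible targets are treated at once. This is not so.

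\begin{thm}\label{thm:res}
Let $d=1$, let $\bbg$ be the standard Gaussian, and let $k_-<k_+$. There is one target with $k_-\le\cU''\le k_+$ such that $\|\cT_t^n\|_\cN=1$ for all $n$ and all
\[
t\in\bigcup_{j\ge1}\big(j\pi/\sqrt{k_+},\ j\pi/\sqrt{k_-}\big).
\]
If $k_+>4k_-$, this is every $t>\pi/\sqrt{k_+}$.
\end{thm}

\subsection*{Plan of the proofs}
The operator $\cT_t$ nearly preserves a norm only if a function of $q$, transported for the time $t$, is again nearly a function of $q$. The gradient of the transported function stays in a moving cone bounded by a slow and a fast oscillator (Section~\ref{sec:cone}). At a non-resonant time this cone avoids the $q$-directions. This is a statement about gradients, and it does not exclude closeness in $L^2$.

To reach $L^2$ we smooth the transported function by a resolvent that moves with the cone. The smoothing creates terms of second order, which are not small. The main point (Section~\ref{sec:second}) is that they add up to a non-negative quantity, a time derivative and an error of first order. Theorem~\ref{thm:main} follows in Section~\ref{sec:gap}. Invariant cones are a standard tool in dynamics~\cite{Woj}, and functionals regularized by a resolvent are familiar from hypocoercivity~\cite{DMS}. Theorems~\ref{thm:exact} and~\ref{thm:res} are proved in Sections~\ref{sec:exact} and~\ref{sec:res}.

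\section{The operator $\cT$ and calculus in the phase space}\label{sec:calc}
\subsection*{Likelihoods}
Normalize $\int\bbf=1$ and let $\mu=\bbf\,\bbg\,dq\,dp$, a probability measure invariant under the motion. The symbols $\Ex$, $\scpr\cdot\cdot$ and $\|\cdot\|$ refer to $\mu$, with the Euclidean norm on vectors and the Hilbert--Schmidt norm on matrices. Let $\Pi F=\int F\bbg\,dp$ be the orthogonal projection onto functions of $q$. The isometry $h\mapsto\psi=h/\bbf$ turns $\cT_t$ into
\[
T\psi=\Pi F_t,\qquad\text{where }F_s=\psi\circ Q_s ,
\]
and $\cN$ into the functions of mean zero. By Pythagoras,
\begin{equation}\label{eq:pyth}
\|\psi\|^2-\|T\psi\|^2=\|F_t-\Pi F_t\|^2 .
\end{equation}

\subsection*{Smoothness}
The inequality $\|\cT_t\|_\cN\le\rho$ says that, under $\mu$, the correlation of $\psi_1(q)$ and $\psi_2(Q_t)$ is at most $\rho$ for all nonzero $\psi_1,\psi_2\in C_c^\infty$. Convolving $\cU$ and $\cV$ with an even mollifier preserves~\eqref{eq:adm}. As the mollifier shrinks, the energies and their gradients converge uniformly, so the motions and the correlations converge. In proving Theorems~\ref{thm:main} and~\ref{thm:exact} we therefore assume that $\cU,\cV$ are smooth and that their derivatives of each order $\ge2$ are bounded. No estimate will depend on the bounds for orders $\ge3$. Put $K=\cU''(q)$ and $G=\cV''(p)$.

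Let $W^m$ be the space of functions whose derivatives up to order $m$ lie in $L^2(\mu)$, and let $W^\infty=\bigcap_mW^m$. The adjoint of a partial derivative is $\partial_i^*=-\partial_i+\partial_i\cH$, and
\begin{equation}\label{eq:ccr}
[\partial_i,\partial_j^*]=\cH''_{ij}.
\end{equation}
In particular $\|\partial_i^*F\|^2=\|\partial_iF\|^2+\scpr F{\cH''_{ii}F}$, and $\partial_i^*$ maps $W^{m+1}$ to $W^m$. Since $C_c^\infty$ is dense in each $W^m$, we may integrate by parts freely in $W^\infty$.

\subsection*{Forms and operators}
We write $\zeta=(\xi,\eta)$ for the value of a gradient $\nabla=(\nabla_q,\nabla_p)$. A \emph{linear form} is $\ell=\alpha\xi+\beta\eta$ with real $\alpha,\beta$. We regard it as a function on $\Real^2$, as a map $\Real^{2d}\to\Real^d$, and as the operator $\alpha\nabla_q+\beta\nabla_p$, with components $\ell_i$ and adjoint $\ell^*a=\sum_i\ell_i^*a_i$. For an $\Real^d$-valued function $a$, we let $\ell a$ be the matrix $(\ell a)_{ij}=\ell_ja_i$.

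A product $\ell n$ of linear forms is a quadratic form on $\Real^2$, and also the quadratic form $\ell\zeta\cdot n\zeta$ on $\Real^{2d}$. Linear combinations of such products are called \emph{scalar} forms. A quadratic form $\sC$ on $\Real^{2d}$, possibly depending on $(q,p)$, is identified with its symmetric matrix, and
\[
\Op(\sC)=\nabla^*\sC\,\nabla .
\]
For example $\Op(\ell\cdot En)=\frac12(\ell^*En+n^*E\ell)$ for a symmetric $d\times d$ matrix field $E$.

\begin{lem}\label{lem:calc}
Let $\ell,n$ be linear forms and let $a,b\in W^\infty$ be $\Real^d$-valued. Then
\begin{equation}\label{eq:div}
\big|\scpr{\ell^*a}{n^*b}-\Ex\tr\big((na)(\ell b)\big)\big|\le C\|a\|\,\|b\|,
\end{equation}
where $C$ depends only on $k_+,g_+$ and a bound on the coefficients of $\ell,n$. If $\sA$ is a positive definite scalar form and $S=\Op(\sA)$, then, with $S$ acting componentwise on vectors,
\begin{align}
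\nabla S\phi&=S\nabla\phi+\cH''\sA\nabla\phi,\label{eq:comm}\\
\|S\phi\|^2&=\Ex\tr\big((\sA\nabla^2\phi)^2\big)+\scpr{\sA\nabla\phi}{\cH''\sA\nabla\phi},\label{eq:boch}
\end{align}
and $w+S:W^{m+2}\to W^m$ is an isomorphism for all $w>0$ and $m\ge0$.
\end{lem}
\begin{proof}
We have $\scpr{\ell_i^*a_i}{n_j^*b_j}=\scpr{n_ja_i}{\ell_ib_j}+\scpr{a_i}{[\ell_i,n_j^*]b_j}$. By~\eqref{eq:ccr} the matrix of commutators is a linear combination of $K$ and $G$, which gives~\eqref{eq:div}. Formula~\eqref{eq:comm} also follows from~\eqref{eq:ccr}. Pairing it with $\sA\nabla\phi$ gives Bochner's identity~\eqref{eq:boch}.

The weighted Laplacian $S$ is essentially self-adjoint on $C_c^\infty$ \cite[Section~3.2]{BGL}. By~\eqref{eq:boch} its graph norm is equivalent to the norm of $W^2$, which settles $m=0$. Differentiating the equation and using~\eqref{eq:comm} gives the general case by induction.
\end{proof}

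\subsection*{Differentiation along the motion}
The generator of the motion is the skew-symmetric operator
\[
\cL=\nabla\cV\cdot\nabla_q-\nabla\cU\cdot\nabla_p=\nabla_p^*\nabla_q-\nabla_q^*\nabla_p .
\]
Put $D=\partial_s-\cL$. Then $DF_s=0$ and $\frac d{ds}\scpr ab=\scpr{Da}b+\scpr a{Db}$. Direct differentiation gives
\[
D\nabla=\nabla D+\sN\nabla,\qquad \sN(\xi,\eta)=(-K\eta,\ G\xi),
\]
and, by taking adjoints, $D\nabla^*=\nabla^*D+\nabla^*\sN^{\top}$. A dot denotes $\partial_s$. A prime on a time-dependent form denotes its derivative along $\dot\zeta=\sN\zeta$. Thus for a scalar form $\sA(s)$,
\begin{equation}\label{eq:DOp}
\sA'=\dot\sA+\sA\sN+\sN^\top\sA,\qquad D\Op(\sA)=\Op(\sA)D+\Op(\sA').
\end{equation}

\section{Comparison with two oscillators}\label{sec:cone}
\subsection*{An invariant cone}
Set
\[
\Delta=\frac{k_+-k_-}2,\quad E=\frac{k_++k_-}2I-K,\qquad
\tD=\frac{g_+-g_-}2,\quad \tE=G-\frac{g_++g_-}2I .
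\]
Then $E$ is the Hessian of a function of $q$ and $\tE$ is the Hessian of a function of $p$. Moreover $\|E\|_\op\le\Delta$ and $\|\tE\|_\op\le\tD$.

The \emph{$\pm$ oscillator} is the system $\dot\xi=-k_\pm\eta$, $\dot\eta=g_\pm\xi$. We call $\ell=\alpha(s)\xi+\beta(s)\eta$ a \emph{$\pm$ form} if this oscillator conserves it, that is, if $\dot\alpha=-g_\pm\beta$ and $\dot\beta=k_\pm\alpha$. In that case
\begin{equation}\label{eq:lprime}
\ell'=\alpha(E\pm\Delta)\eta+\beta(\tE\mp\tD)\xi .
\end{equation}
Let $\wedge$ be the determinant of two linear forms, normalized by $\xi\wedge\eta=1$, and let $\sD=\Delta\,\eta^2+\tD\,\xi^2$.

\begin{lem}\label{lem:cone}
Let $\ell_\pm=\alpha_\pm\xi+\beta_\pm\eta$ be any $\pm$ forms, $\sB=-\ell_+\ell_-$ and $w=\ell_-\wedge\ell_+$. Then
\begin{gather}
\sB'=\partial_\xi\sB\cdot E\eta+\partial_\eta\sB\cdot\tE\xi+w\sD,\label{eq:Bprime}\\
w\sB'-\dot w\sB\ge0.\label{eq:mono}
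\end{gather}
\end{lem}
\begin{proof}
We have
\begin{equation}\label{eq:cramer}
w\eta=\alpha_-\ell_+-\alpha_+\ell_-,\qquad w\xi=\beta_+\ell_--\beta_-\ell_+,
\end{equation}
and $\dot w=2\Delta\alpha_+\alpha_-+2\tD\beta_+\beta_-$. By~\eqref{eq:lprime},
\begin{align*}
\sB'={}&\alpha_-\ell_+\cdot(\Delta-E)\eta-\alpha_+\ell_-\cdot(\Delta+E)\eta\\
&+\beta_+\ell_-\cdot(\tD-\tE)\xi-\beta_-\ell_+\cdot(\tD+\tE)\xi .
\end{align*}
Collecting the terms with $\Delta$ and $\tD$ gives~\eqref{eq:Bprime}. Multiplying by $w$ and substituting~\eqref{eq:cramer} gives
\begin{align*}
w\sB'-\dot w\sB={}&\alpha_-^2\,\ell_+\cdot(\Delta-E)\ell_++\alpha_+^2\,\ell_-\cdot(\Delta+E)\ell_-\\
&+\beta_+^2\,\ell_-\cdot(\tD-\tE)\ell_-+\beta_-^2\,\ell_+\cdot(\tD+\tE)\ell_+ .
\end{align*}
All four terms are non-negative.
\end{proof}

\subsection*{A metric moving with the cone}
From here to the end of Section~\ref{sec:gap}, $t$ satisfies~\eqref{eq:nonres}. Let $\delta$ be half the distance from $[t\omega_-,t\omega_+]$ to $\pi\mathbb Z$. Put $\theta_\pm(s)=\omega_\pm s\pm\delta$, $r_\pm=\sqrt{g_\pm/k_\pm}$ and
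\[
\ell_\pm=-r_\pm\sin\theta_\pm\,\xi+\cos\theta_\pm\,\eta,\qquad
m_\pm=\cos\theta_\pm\,\xi+r_\pm^{-1}\sin\theta_\pm\,\eta .
\]
These are $\pm$ forms, and $m_\pm\wedge\ell_\pm=1$. Let $\alpha_\pm,\beta_\pm,\sB,w$ be as in Lemma~\ref{lem:cone}, and define
\[
\sA=m_+\ell_--\ell_+m_-,\qquad \sigma=m_+\wedge\ell_-+m_-\wedge\ell_+ .
\]

\begin{lem}\label{lem:metric}
For $0\le s\le t$ the form $\sA$ is positive definite, $w=\sA(1,0)>0$, and
\begin{gather}
\sA'=\partial_\xi\sA\cdot E\eta+\partial_\eta\sA\cdot\tE\xi+\sigma\sD,\label{eq:Aprime}\\
w\sA-\sigma\sB=\ell_+^2+\ell_-^2.\label{eq:pencil}
\end{gather}
The number $\sB(1,0)$ is positive at $s=0$ and negative at $s=t$.
\end{lem}
\begin{proof}
Formula~\eqref{eq:Aprime} is~\eqref{eq:Bprime} applied to the two products in $\sA$. Every linear form $n$ satisfies $wn=(n\wedge\ell_+)\ell_--(n\wedge\ell_-)\ell_+$. Taking $n=m_\pm$ gives~\eqref{eq:pencil}. From the definitions, $\sA(1,0)=w$ and $\sB(1,0)=-r_+r_-\sin\theta_+\sin\theta_-$. The signs follow because $\theta_\pm(0)=\pm\delta$, while both $\theta_\pm(t)$ lie in $(j\pi,(j+1)\pi)$.

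It remains to prove that $\sA>0$, and it suffices to do so on $\Real^2$. The map $O_\pm\zeta=(m_\pm\zeta,\ell_\pm\zeta)$ is the clockwise rotation by $\theta_\pm$, conjugated by a positive diagonal matrix. It turns a vector $\zeta\ne0$ clockwise by an angle $\Theta_\pm$. Counted continuously, this angle is a strictly increasing function of $\theta_\pm$, and it equals $\theta_\pm$ when $\theta_\pm\in\pi\mathbb Z$. Moreover
\[
\sA(\zeta)=\det(O_+\zeta,O_-\zeta)=|O_+\zeta|\,|O_-\zeta|\sin(\Theta_+-\Theta_-).
\]
Let $\zeta(s)\neq0$ follow the $-$ oscillator. Then $O_-\zeta$ is constant, while $\frac d{ds}O_+\zeta=O_+(2\Delta\eta,-2\tD\xi)$. Hence
\[
\det\Big(O_+\zeta,\frac d{ds}O_+\zeta\Big)=-2\sD(\zeta)\le0,
\]
so $\Theta_+-\Theta_-$ is non-decreasing along $\zeta(s)$. At $s=0$ it is positive, since $\Theta_-<0<\Theta_+$. At $s=t$ it is less than $\pi$, since both angles lie in $(j\pi,(j+1)\pi)$. It therefore stays in $(0,\pi)$. Every pair $(s,\zeta)$ with $\zeta\ne0$ lies on such a trajectory.
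\end{proof}

From now on $C$ denotes positive constants depending only on $t,k_\pm,g_\pm$. The forms just defined do not depend on $d$ or on the densities. By compactness of $[0,t]$, their coefficients and the time derivatives of those coefficients are bounded by $C$. Likewise $w\ge1/C$, $\sA\ge I/C$ and $\|\sA'\|_\op\le C$. We put
\[
S=\Op(\sA),\quad J=\Op(\sB),\quad S'=\Op(\sA'),\quad J'=\Op(\sB').
\]

\section{An inequality of second order}\label{sec:second}
Fix $s\in[0,t]$ and $\phi\in W^\infty$. In this section $\approx$ means equality up to an error of absolute value at most $C\|\nabla\phi\|^2$. For a scalar form $\sC$ and a linear form $n$ let
\[
\Lambda_E(\sC\otimes n)=\scpr{\Op(\sC)\phi}{\Op(n\cdot E\eta)\phi}.
\]
This is bilinear in $(\sC,n)$, so it extends linearly to tensors. Put
\[
\Omega(\ell)=2\,\ell\eta\otimes\ell-\ell^2\otimes\eta .
\]

\begin{lem}\label{lem:key}
Let $\ell=\alpha\xi+\beta\eta$ have coefficients bounded by $C$. Then
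\begin{equation}\label{eq:key}
\Delta\scpr{\ell^*\ell\phi}{\nabla_p^*\nabla_p\phi}+\Lambda_E(\Omega(\ell))
-\alpha\scpr{\cL\phi}{\Op(\ell\cdot E\eta)\phi}\ge-C\|\nabla\phi\|^2 .
\end{equation}
The same holds with $-E$ in place of $E$.
\end{lem}
\begin{proof}
We use only that $E$ is the Hessian of a function of $q$ and that $\|E\|_\op\le\Delta$. Put
\[
u=\nabla_p\phi,\quad v=\ell\phi,\quad M=\nabla_pv,\quad x=\nabla_p^*v,\quad y=\ell^*u .
\]
Then $\ell u=M^\top$, $x+y=2\Op(\ell\eta)\phi$ and $x-y=\alpha\cL\phi$. The left side of~\eqref{eq:key} is therefore
\[
\Phi=\Delta\scpr{\ell^*v}{\nabla_p^*u}+\scpr y{\nabla_p^*Ev}
+\scpr{\ell^*u}{\ell^*Eu}-\scpr{\ell^*v}{\nabla_p^*Eu}.
\]
By~\eqref{eq:div}, the first term is $\approx\Delta\,\Ex\tr(MM^\top)$, and the last two together are
\[
\approx\Ex\tr\big((M^\top-M)\,\ell(Eu)\big).
\]
Now $\ell(Eu)=EM^\top+\alpha\Gamma$ with $\Gamma_{ij}=\sum_k(\partial_{q_j}E_{ik})u_k$. Since $E$ is a Hessian, $\Gamma$ is symmetric, and its trace against the antisymmetric matrix $M^\top-M$ vanishes. This removes the third derivatives of $\cU$, and leaves $\Ex\tr(MEM)-\Ex\tr(MEM^\top)$.

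As $E$ does not depend on $p$, \eqref{eq:div} also gives $\Ex\tr(MEM)\approx\scpr x{\nabla_p^*Ev}$. Thus
\[
\Phi\approx\Ex\tr\big(M(\Delta-E)M^\top\big)+\scpr{x+y}{\nabla_p^*Ev}.
\]
Write $E=\Delta(I-2R)$ with $0\le R(q)\le I$, and put $z=\nabla_p^*Rv$. The right side is $\Delta$ times
\begin{multline*}
2\,\Ex\tr(MRM^\top)+\scpr{x+y}{x-2z}\\
=\tfrac12\|x+y-2z\|^2+\tfrac12\big(\|x\|^2-\|y\|^2\big)+2\big(\Ex\tr(MRM^\top)-\|z\|^2\big).
\end{multline*}
By~\eqref{eq:div} we have $\|x\|^2\approx\Ex\tr(M^2)\approx\|y\|^2$ and $\|z\|^2\approx\Ex\tr\big((MR)^2\big)$. Finally
\[
\tr\big((MR)^2\big)\le\tr(MR^2M^\top)\le\tr(MRM^\top),
\]
which proves~\eqref{eq:key}.
\end{proof}

\begin{prop}\label{prop:second}
Let $\sX=(\alpha_-\ell_--\alpha_+\ell_+)\cdot E\eta+(\beta_-\ell_--\beta_+\ell_+)\cdot\tE\xi$. Then
\[
\scpr{S\phi}{J'\phi}-\scpr{J\phi}{S'\phi}\ge\scpr{\cL\phi}{\Op(\sX)\phi}-C\|\nabla\phi\|^2 .
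\]
\end{prop}
\begin{proof}
Insert~\eqref{eq:Bprime} and~\eqref{eq:Aprime} on the left. By~\eqref{eq:pencil}, the terms containing $\sD$ add up to
\begin{equation}\label{eq:budget}
\big\langle(\ell_+^*\ell_++\ell_-^*\ell_-)\phi,\ (\Delta\nabla_p^*\nabla_p+\tD\nabla_q^*\nabla_q)\phi\big\rangle .
\end{equation}
The terms containing $E$ add up to $\Lambda_E(\sA\otimes\partial_\xi\sB-\sB\otimes\partial_\xi\sA)$. This tensor does not change when a multiple of $\sB$ is added to $\sA$. So by~\eqref{eq:pencil}, $w$ times the tensor equals
\[
-(\ell_+^2+\ell_-^2)\otimes n+2\ell_+\ell_-\otimes(\alpha_+\ell_++\alpha_-\ell_-),
\qquad n=\alpha_+\ell_-+\alpha_-\ell_+ .
\]
On the other hand, \eqref{eq:cramer} gives
\[
w\Omega(\ell_-)=2\alpha_-\ell_+\ell_-\otimes\ell_--\ell_-^2\otimes n,\qquad
w\Omega(\ell_+)=\ell_+^2\otimes n-2\alpha_+\ell_+\ell_-\otimes\ell_+ .
\]
The tensor is therefore $\Omega(\ell_-)-\Omega(\ell_+)$, and the terms containing $E$ equal $\Lambda_E(\Omega(\ell_-))+\Lambda_{-E}(\Omega(\ell_+))$. Add the part of~\eqref{eq:budget} containing $\Delta$, and apply Lemma~\ref{lem:key} to $(\ell_-,E)$ and to $(\ell_+,-E)$. This produces the first summand of $\sX$.

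For the terms containing $\tE$ and $\tD$, exchange the roles of $q$ and $p$. This exchanges $\xi$ with $\eta$ and $\alpha$ with $\beta$, and replaces $\cL$ by $-\cL$. With $\tilde\Omega(\ell)=2\ell\xi\otimes\ell-\ell^2\otimes\xi$, the same computation gives
\[
\sA\otimes\partial_\eta\sB-\sB\otimes\partial_\eta\sA=\tilde\Omega(\ell_+)-\tilde\Omega(\ell_-),
\]
where the change of sign comes from~\eqref{eq:cramer}. The exchanged Lemma~\ref{lem:key}, applied to $(\ell_+,\tE)$ and to $(\ell_-,-\tE)$, produces the second summand of $\sX$.
\end{proof}

\section{The spectral gap}\label{sec:gap}
\subsection*{The smoothed motion}
Let $\psi(q)$ have mean zero and be the sum of a constant and a function in $C_c^\infty$. Such functions are dense among the functions of $q$ with mean zero. The curve $F=F_s=\psi\circ Q_s$ is smooth in every $W^m$. For $0<\varepsilon\le1$ define
\[
\Sigma=w+\varepsilon S,\qquad \phi=\Sigma^{-1}F,\qquad Y(s)=\scpr F{S\phi},\qquad Z(s)=\scpr F{J\phi}.
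\]
By Lemma~\ref{lem:calc}, $\phi$ is also a smooth curve in every $W^m$. The constants $C$ below do not depend on $\varepsilon$. Since $Y=w\scpr\phi{S\phi}+\varepsilon\|S\phi\|^2$, formula~\eqref{eq:boch} gives
\begin{equation}\label{eq:Ycontrols}
\|\nabla\phi\|^2+\varepsilon\|\nabla^2\phi\|^2\le CY .
\end{equation}

\begin{lem}\label{lem:evol}
For $0\le s\le t$ we have $Y(s)\le CY(0)$. Moreover $Z(t)\ge Z(0)-C\varepsilon Y(0)$.
\end{lem}
\begin{proof}
From $DF=0$ and~\eqref{eq:DOp} we get
\begin{equation}\label{eq:Dphi}
\Sigma D\phi=-(\dot w+\varepsilon S')\phi .
\end{equation}
So $D\phi=\chi_1+\chi_2$, with $\chi_1=-\dot w\Sigma^{-1}\phi$ and $\chi_2=-\varepsilon\Sigma^{-1}S'\phi$. Here
\[
\|S^{1/2}\chi_1\|\le\frac{|\dot w|}w\|S^{1/2}\phi\|,\qquad
\|S^{1/2}\chi_2\|^2\le\frac1\varepsilon\scpr{\chi_2}{\Sigma\chi_2}=-\scpr{\nabla\chi_2}{\sA'\nabla\phi}.
\]
As $\|S^{1/2}\cdot\|$ is comparable to $\|\nabla\cdot\|$, it follows that
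\begin{equation}\label{eq:gradD}
\|\nabla D\phi\|\le C\|\nabla\phi\| .
\end{equation}

Next, $\dot Z=\scpr F{DJ\phi}=\scpr{\Sigma\phi}{J'\phi}+\scpr{J\Sigma\phi}{D\phi}$. Write $J\Sigma=\Sigma J+\varepsilon[J,S]$ and use~\eqref{eq:Dphi}:
\begin{equation}\label{eq:Zdot}
\begin{split}
\dot Z={}&\scpr{\nabla\phi}{(w\sB'-\dot w\sB)\nabla\phi}\\
&+\varepsilon\big(\scpr{S\phi}{J'\phi}-\scpr{J\phi}{S'\phi}\big)+\varepsilon\scpr{[J,S]\phi}{D\phi}.
\end{split}
\end{equation}
The same computation with $\sA$ in place of $\sB$ gives $\dot Y=\scpr{\nabla\phi}{(w\sA'-\dot w\sA)\nabla\phi}\le CY$. The first assertion follows by Gronwall's inequality.

The first term of~\eqref{eq:Zdot} is non-negative by~\eqref{eq:mono}. For the last term, \eqref{eq:comm} gives, for any $\chi\in W^\infty$,
\[
\scpr{[J,S]\phi}\chi=\scpr{\cH''\sA\nabla\phi}{\sB\nabla\chi}-\scpr{\sB\nabla\phi}{\cH''\sA\nabla\chi}.
\]
By~\eqref{eq:gradD}, the last term is thus at most $C\varepsilon\|\nabla\phi\|^2$ in absolute value. Proposition~\ref{prop:second} now yields
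\[
\dot Z\ge\varepsilon\scpr{\cL\phi}{\Op(\sX)\phi}-C\varepsilon\|\nabla\phi\|^2 .
\]
The remaining term is almost a time derivative. Put $X(s)=\frac12\scpr{\nabla\phi}{\sX\nabla\phi}$. Since $\dot\phi=\cL\phi+D\phi$,
\[
\dot X=\scpr{\cL\phi}{\Op(\sX)\phi}+\scpr{\nabla D\phi}{\sX\nabla\phi}+\tfrac12\scpr{\nabla\phi}{\dot\sX\nabla\phi}.
\]
In $\dot\sX$ only the scalar coefficients are differentiated, so $\|\sX\|_\op+\|\dot\sX\|_\op\le C$. Hence
\[
\frac d{ds}(Z-\varepsilon X)\ge-C\varepsilon Y(0),\qquad |X|\le CY(0).
\]
Integration over $[0,t]$ gives the second assertion.
\end{proof}

\begin{lem}\label{lem:ends}
Let $b(s)=\sB(1,0)/\sA(1,0)$. Then for $0\le s\le t$,
\[
|Z-bY|\le C\varepsilon Y+C\sqrt{Y/\varepsilon}\;\|F-\Pi F\| .
\]
\end{lem}
\begin{proof}
The scalar form $\sB-b\sA$ has no $\xi^2$ term. It therefore equals $\eta n$ for a linear form $n$ with coefficients bounded by $C$, and
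\[
Z-bY=\tfrac12\scpr{\nabla_pF}{n\phi}+\tfrac12\scpr{nF}{\nabla_p\phi}.
\]
By~\eqref{eq:comm}, $\nabla F=\Sigma\nabla\phi+\varepsilon\cH''\sA\nabla\phi$. So each of the two scalar products differs from $\scpr{\Sigma\nabla_p\phi}{n\phi}$ by at most $C\varepsilon Y$, and it suffices to bound the first. It equals $\scpr{F-\Pi F}{\nabla_p^*n\phi}$. By~\eqref{eq:div} and~\eqref{eq:Ycontrols},
\[
\|\nabla_p^*n\phi\|^2\le C\big(\|\nabla^2\phi\|^2+\|\nabla\phi\|^2\big)\le CY/\varepsilon .\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We have $F_0=\Pi F_0$, and $b(0)>0>b(t)$ by Lemma~\ref{lem:metric}. Lemmas~\ref{lem:evol} and~\ref{lem:ends} therefore give
\[
b(0)Y(0)\le C\varepsilon Y(0)+C\sqrt{Y(0)/\varepsilon}\;\|F_t-\Pi F_t\| .
\]
Fix $\varepsilon=\min\{1,b(0)/(2C)\}$, which depends only on $t,k_\pm,g_\pm$. With a new constant, $Y(0)\le C\|F_t-\Pi F_t\|^2$.

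Since $\cH''\ge\min(k_-,g_-)I$, the measure $\mu$ satisfies the Poincar\'e inequality $\|\nabla\chi\|^2\ge\min(k_-,g_-)\|\chi-\Ex\chi\|^2$ \cite[Section~4.8]{BGL}. So $S\ge1/C$ on functions of mean zero. By the spectral theorem,
\[
Y(0)=\scpr\psi{S(w+\varepsilon S)^{-1}\psi}\ge\|\psi\|^2/C .
\]
Together with~\eqref{eq:pyth} this gives $\|T\psi\|^2\le(1-1/C)\|\psi\|^2$. By density, $\|\cT_t\|_\cN\le\rho:=\sqrt{1-1/C}$. The first assertion follows because $h-\bbf\int h$ is the orthogonal projection of $h$ onto the invariant subspace $\cN$. The second assertion is Remark~\ref{rem:gauss}(1).
\end{proof}

\section{The adjoint operator and the optimal rates}\label{sec:exact}
For a reversible chain, contraction of gradients implies a spectral gap; see for instance~\cite{Oll}. Applying this idea to $T$ and its adjoint together removes the need for reversibility. It also replaces $\partial Q/\partial q$ by the mean of the two diagonal blocks of the derivative of the motion.

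\begin{lem}\label{lem:trace}
For every $t$,
\[
\|\cT_t\|_\cN\le\gamma:=\sup_{q,p}\Big\|\frac12\Big(\frac{\partial Q_t}{\partial q}+\frac{\partial P_t}{\partial p}\Big)\Big\|_\op .
\]
\end{lem}
\begin{proof}
The adjoint of $T$ is $T^\dag\psi=\Pi(\psi\circ Q_{-t})$. On pairs of functions of $q$ with mean zero, put $\mathbf T(\psi_1,\psi_2)=(T\psi_2,T^\dag\psi_1)$. This operator is self-adjoint in $L^2\oplus L^2$, and the top of its spectrum is $\|\cT_t\|_\cN$. Since $H_{\pm t}$ are Lipschitz, it is also bounded on pairs in $W^1$, with the Hilbert norm $(\|\nabla\psi_1\|^2+\|\nabla\psi_2\|^2)^{1/2}$.

The motion is symplectic, so the inverse motion has $\partial q/\partial Q=(\partial P/\partial p)^\top$. By invariance of $\mu$,
\begin{align*}
\scpr{\nabla\psi_1}{\nabla T\psi_2}+\scpr{\nabla\psi_2}{\nabla T^\dag\psi_1}
&=\Ex\Big[\nabla\psi_2(Q_t)\cdot\Big(\frac{\partial Q_t}{\partial q}+\frac{\partial P_t}{\partial p}\Big)\nabla\psi_1(q)\Big]\\
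&\le\gamma\big(\|\nabla\psi_1\|^2+\|\nabla\psi_2\|^2\big).
\end{align*}
Hence $e^{\tau\mathbf T}$ has norm at most $e^{\gamma\tau}$ in the gradient norm, for $\tau\ge0$. By the Poincar\'e inequality, $\|e^{\tau\mathbf T}(\psi_1,\psi_2)\|=O(e^{\gamma\tau})$ for a dense set of pairs. The spectral projection of $\mathbf T$ for $(\gamma,\infty)$ vanishes on this set, so it is zero.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
(a) Mollification preserves the hypothesis. The matrix in Lemma~\ref{lem:trace} is diagonal, so it suffices to bound it for $d=1$. We may assume that $t$ is non-resonant, since otherwise $\rho_*=1$.

We use the classical comparison argument for Hill's equation (see~\cite{YS}). Under the linearized motion, the clockwise angle of a tangent vector satisfies $\dot\vartheta=K\cos^2\vartheta+G\sin^2\vartheta$. The time-$t$ map of this equation lies between those for the constant coefficients $(k_\pm,g_\pm)$. Its translation number $\vartheta_*$ therefore lies in $[t\omega_-,t\omega_+]$. A real eigenvector of the derivative of $H_t$ would force $\vartheta_*\in\pi\mathbb Z$. So this derivative, which has determinant $1$, is conjugate to a rotation by $\vartheta_*$. Half its trace is $\cos\vartheta_*$, and $|\cos\vartheta_*|\le\rho_*(t)$.

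(b) Put $g=g_\pm$. The case $k_-=k_+$ is contained in (a), so let $k_-<k_+$. For a unit vector $a$, the pair $\xi=(\partial P_s/\partial q)a$, $\eta=(\partial Q_s/\partial q)a$ solves $\dot\zeta=\sN\zeta$ along the trajectory, with $\xi(0)=0$. Apply Lemma~\ref{lem:cone} on $0<s<t$ to the $\pm$ forms
\[
\ell_\pm=\cos(\omega_\pm s)\,(\xi+\nu_\pm\eta),\qquad \nu_\pm=g^{-1}\omega_\pm\tan\omega_\pm s .
\]
Here $w=\cos(\omega_+s)\cos(\omega_-s)(\nu_+-\nu_-)>0$, and $\sB(\zeta)/w$ is non-decreasing by~\eqref{eq:mono}. As $s\to0$ we have $w\sim(k_+-k_-)s$ and $\sB(\zeta)=O(s^2)$. Hence $\sB(\zeta)\ge0$, that is,
\[
|\xi+\nu_-\eta|^2+(\nu_+-\nu_-)\,\eta\cdot(\xi+\nu_-\eta)\le0 .
\]
It follows that $\frac d{ds}|\eta|^2=2g\,\xi\cdot\eta\le-2\omega_-\tan(\omega_-s)|\eta|^2$, and so $\|\partial Q_t/\partial q\|_\op\le\cos\omega_-t$.

The inverse motion has a linearization of the same form, after a change of sign of $\xi$. The same bound thus holds for $\partial q/\partial Q=(\partial P_t/\partial p)^\top$, and Lemma~\ref{lem:trace} applies.
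\end{proof}

\section{A target that resonates in every band}\label{sec:res}
\subsection*{Proof of Theorem~\ref{thm:res}}
\begin{proof}
Let $\cU$ be even, with $\cU(0)=\cU'(0)=0$ and $\cU''=k_+$ on $(-1,1)$. On $n!\le|q|<(n+1)!$, $n\ge1$, let $\cU''=k_+$ for even $n$ and $\cU''=k_-$ for odd $n$.

Let $\chi$ be the odd increasing function with $\cU(\chi(x))=x^2/2$. Since $2k_-\cU\le(\cU')^2\le2k_+\cU$, the derivative $\chi'=x/\cU'(\chi)$ lies in $[k_+^{-1/2},k_-^{-1/2}]$. Therefore $x\chi''=\chi'-\cU''(\chi)(\chi')^3$ is bounded almost everywhere. The half-period on the level $\cU(q)+p^2/2=\cE$ is
\[
\tau(\cE)=\int_{\{\cU<\cE\}}\frac{dq}{\sqrt{2(\cE-\cU(q))}}
=\int_{-\pi/2}^{\pi/2}\chi'\big(\sqrt{2\cE}\sin\vartheta\big)\,d\vartheta .
\]
The bound on $x\chi''$ shows that $\tau$ is a Lipschitz function of $\log\cE$. By evenness, $H_{\tau(\cE)}=-\mathrm{id}$ on this level.

Take $\cE=\cU((n+1)!)$ and let $n\to\infty$ with fixed parity; let $k$ be the corresponding value of $\cU''$. For fixed $\vartheta\ne0$, the point $q=\chi(\sqrt{2\cE}\sin\vartheta)$ satisfies $|q|\le(n+1)!$ and $|q|/n!\to\infty$. So $\cU(q)\sim kq^2/2$ and $\cU'(q)\sim kq$, and the integrand tends to $k^{-1/2}$. Thus $\tau$ has both limit points $\pi/\sqrt{k_\pm}$ at infinity. If $j\pi/\sqrt{k_+}<t<j\pi/\sqrt{k_-}$, continuity gives energies $\cE_i\to\infty$ with $j\tau(\cE_i)=t$.

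We show that the sets $A_i=\{q:\cU(q)>\cE_i\}$ are almost invariant. Fix $y>0$ and $p$, and start from $(q,p)$ with $\cU(q)=\cE_i+y$. The energy is $\cE=\cE_i+O(1)$. Hence $H_t(q,p)=\pm H_s(q,p)$, where $s=t-j\tau(\cE)=O(1/\cE_i)$. On this orbit $|\cU'|=O(\sqrt{\cE_i})$, so $P_s\to p$. By conservation of energy,
\[
\cU(Q_t)-\cU(q)=\tfrac12(p^2-P_s^2)\to0 ,
\]
and $Q_t\in A_i$ for large $i$.

Given $q\in A_i$, the excess $y=\cU(q)-\cE_i$ has a density proportional to $e^{-y}\chi'(\sqrt{2(\cE_i+y)})(1+y/\cE_i)^{-1/2}$. For $\cE_i\ge1$ this density is bounded by a fixed multiple of $e^{-y}$. By dominated convergence, $\mu(Q_t\in A_i\mid q\in A_i)\to1$.

Since $\mu(q\in A_i)\to0$, the centered indicators $\psi_i$ of $A_i$ satisfy $\scpr{\psi_i}{T\psi_i}/\|\psi_i\|^2\to1$. So $\|\cT_t\|_\cN=1$. Because $\bbg$ is even, $\cT_t$ is self-adjoint, and all its powers have norm $1$ on $\cN$. For $k_+>4k_-$ consecutive bands overlap, which gives the last assertion.
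\end{proof}

\end{document}
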